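# Recognizing Iterated Differences of Polyhedra in Polynomial Time from a Polyhedral Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayoraz stated that iterated differences of pseudo-polyhedra can be recognized using only the halfspaces that describe the region. We show that this fails for some regions, and prove stronger results in its place. Let $V\subset\mathbb R^d$ and its complement both be given as unions of rational pseudo-polyhedra, $s$ in all, with $d$ part of the input. We obtain: (i) a polynomial algorithm deciding whether $V$ is an iterated difference of pseudo-polyhedra; (ii) a polynomial algorithm for closed polyhedra, which also returns a shortest expression using at most $s-1$ halfspaces; (iii) a proof that the convex hull algorithm of Zwietering, Aarts and Wessels always stops, as they conjectured, within $s+1$ iterations; (iv) when $V$ is the closure of its interior, a proof that Mayoraz's algorithm is correct and that its output is as short as any expression by convex sets. With the same input, minimizing the number of pseudo-polyhedra and recognizing iterated differences of arbitrary convex sets are both coNP-hard.

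## 1 Introduction

A region $V=P_1\setminus(P_2\setminus(\dots P_k)\dots)$, where each $P_i$ is a finite intersection of halfspaces, is computed exactly by a perceptron with one hidden layer of threshold units [9, 10]. We write $\mathcal D$ for the class obtained with closed halfspaces, and $\widetilde{\mathcal D}$ for the class obtained when open ones are also allowed.

Zwietering, Aarts and Wessels [10] test membership in $\mathcal D$ by taking closed convex hulls repeatedly. They conjectured that this process always stops. Mayoraz [5] pointed out three drawbacks: termination was unproved, the number of iterations had no known bound, and each hull may have exponential size. He proposed to form hulls using only the halfspaces that describe $V$. His main theorem [5, Theorem 4] asserts that the resulting algorithm recognizes $\widetilde{\mathcal D}$. He deduced that recognition is polynomial when both $V$ and its complement are given as unions of pseudo-polyhedra. When only $V$ is given, the problem is hard [5, 6]. We know of no later published progress on these recognition problems.

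Proposition 2 below is a planar counterexample to that theorem as printed in [5]. This leaves three questions.

- **Q1** Can $\widetilde{\mathcal D}$ be recognized in polynomial time from the two unions, although new halfspaces may be needed?
- **Q2** Does the algorithm of [10] stop, and can $\mathcal D$ be recognized efficiently from the same input?
- **Q3** When can an expression with the fewest terms be found?

Theorems 7 and 9 answer Q1 and Q2 positively for every polyhedral region. The key fact is that the closure of each hull after the first depends only on which input pieces meet the previous hull. No nested description ever has to be formed.

As for Q3, Theorem 9 finds a shortest expression in $\mathcal D$. For regions equal to the closure of their interior, Theorem 8 recovers Mayoraz's theorem and strengthens it from existence to minimum length. Proposition 11 shows that minimum length in $\widetilde{\mathcal D}$ is hard for general regions.

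## 2 Iterated differences of polyhedra

**Definition 2.1** A *polyhedron* is a finite intersection of closed halfspaces. In a *pseudo-polyhedron* the halfspaces may also be open. A *region* is a finite union of pseudo-polyhedra. A *basis* of a region is a finite set of closed halfspaces of which it is a Boolean combination. A halfspace is *essential* if it lies in every basis.

We fix a region $V$ with $\emptyset\ne V\ne\mathbb R^d$. Its points are *black* and all other points are *white*. Put $X_l=V$ for odd $l$, and $X_l=\mathbb R^d\setminus V$ for even $l$. Closure, interior and relative interior are written cl, int and ri.

An iterated difference $A_1\setminus(A_2\setminus(\dots A_k)\dots)$ is unchanged when each $A_l$ is replaced by $A_1\cap\dots\cap A_l$. So an *expression of length $k$* for $V$ can be viewed as a chain $\mathbb R^d=A_0\supset\dots\supset A_k\supset A_{k+1}=\emptyset$ with $A_l\setminus A_{l+1}\subset X_l$. Equivalently,
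$$A_l\cap X_{l+1}\subset A_{l+1}\qquad(0\le l\le k).\tag{1}$$

As in [5], $\mathrm{hull}_{\mathcal E}(X)$ is the intersection of the members of $\mathcal E$ that contain $X$. We use three families $\mathcal E$:

- $\mathcal C$, the closed halfspaces, for which the hull is the closed convex hull $\overline{\mathrm{conv}}$;
- $\widetilde{\mathcal C}$, all halfspaces, for which it is Fenchel's evenly convex hull [2];
- $\widetilde{\mathcal H}$, the members of a basis $\mathcal H$ of $V$ and their complements.

Balas [1] proved that for finitely many nonempty polyhedra $E_j=\{x: M_jx\le q_j\}$,
$$\overline{\mathrm{conv}}\bigcup_jE_j=\Big\{\sum_jy_j:\ M_jy_j\le\lambda_jq_j,\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.\tag{2}$$
In particular, $Q=\overline{\mathrm{conv}}(X)$ is a polyhedron for every region $X$. Moreover,
$$\mathrm{hull}_{\widetilde{\mathcal C}}(X)=Q\setminus\bigcup\{F: F\text{ is a face of }Q,\ F\cap X=\emptyset\}.\tag{3}$$
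Indeed, an open halfspace containing $X$ removes from $Q$ a face that misses $X$, and every proper face can be removed by an open halfspace. We count $\emptyset$ and $Q$ as faces. Thus all three hulls of a region are finite intersections of members of $\mathcal E$.

For $\mathrm{op}=\mathrm{hull}_{\mathcal E}$, define
$$P_0=\mathbb R^d,\qquad P_{l+1}=\mathrm{op}(P_l\cap X_{l+1})\quad(l\ge0).$$
The algorithm Algo(op) of [10, 5] computes $P_l$ at iteration $l$. It *accepts* if $P_l\cap X_{l+1}=\emptyset$, that is, if $P_{l+1}=\emptyset$. Otherwise it *rejects* if $l\ge2$ and $P_l=P_{l-1}$. The sets $P_l$ decrease and $P_l\cap X_l=P_{l-1}\cap X_l$, so
$$P_l=\mathrm{op}(P_l\cap X_l)\qquad(l\ge1).\tag{4}$$

The following closure argument is standard; compare [3, 10].

**Lemma 1** *Algo($\mathrm{hull}_{\mathcal E}$) accepts if and only if $V$ has an expression by finite intersections of members of $\mathcal E$. Its output is then a shortest such expression.*

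**Proof:** Given such an expression, (1) yields $P_l\subset A_l$ by induction, so $P_{k+1}=\emptyset$. Conversely, if $P_{k+1}=\emptyset$, the sets $P_l$ satisfy (1). Finally, if $P_l=P_{l-1}$ with $l\ge2$, then (4) gives $P_{l+1}=\mathrm{op}(P_{l-1}\cap X_{l-1})=P_l$. The sequence then stays constant, so a rejection is never premature. △

**Proposition 2** *There is a union $V\in\widetilde{\mathcal D}$ of two full-dimensional pseudo-polyhedra in $\mathbb R^2$, with a basis $\mathcal H$, which Algo($\mathrm{hull}_{\widetilde{\mathcal H}}$) rejects. No two-layered perceptron with hidden units from $\widetilde{\mathcal H}$ computes $V$ exactly.*

**Proof:** Take
$$\begin{aligned}V&=\{x>0,\ 0\le y<1\}\cup\{0\le x<1,\ y>0\}\\&=\{x\ge0,\ y\ge0,\ x+y>0\}\setminus\{x\ge1,\ y\ge1\},\end{aligned}$$
with the basis $x\ge0$, $x\le0$, $x\ge1$, $y\ge0$, $y\le0$, $y\ge1$. Then $P_1$ is the closed positive quadrant. Its white part contains $(0,0)$ and $(1,1)$, so $P_2=P_1$ and the algorithm rejects.

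A weighted sum of hidden units from $\widetilde{\mathcal H}$ has the form $f(x)+g(y)$. Its total over the white points $(0,0),(1,1)$ equals its total over the black points $(1,0),(0,1)$. No threshold separates the two pairs. △

Thus Theorem 4 and Corollaries 5 and 6 of [5] need an extra hypothesis, and the polynomial bound stated there needs a different algorithm.

## 3 The interface hull

**Definition 3.1** A *cover* is a finite family $\mathcal S$ of nonempty monochromatic pseudo-polyhedra, called *pieces*, whose union is $\mathbb R^d$. The *interface hull* of $S\subset\mathcal S$ is the polyhedron
$$I(S)=\overline{\mathrm{conv}}\bigcup\{\operatorname{cl}B\cap\operatorname{cl}W:\ B,W\in S,\ B\text{ black},\ W\text{ white}\}.$$

Pieces may overlap and may have any dimension. We fix a cover with $s$ pieces, of which $b$ are black.

**Lemma 3**

(a) *If two pseudo-polyhedra $K$ and $C$ meet, then $\operatorname{cl}(K\cap C)=\operatorname{cl}K\cap\operatorname{cl}C$.*

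(b) *A convex set that is covered by $S$ and disjoint from $I(S)$ is monochromatic.*

**Proof:** (a) Let $z\in K\cap C$ and $x\in\operatorname{cl}K\cap\operatorname{cl}C$. Every point of the segment $[z,x)$ satisfies all the inequalities defining $K$ and $C$, including the strict ones. Hence $x\in\operatorname{cl}(K\cap C)$. The other inclusion is trivial.

(b) The closures of the black pieces of $S$ have a closed union, and so do those of the white pieces. These two closed sets cover the convex set and have no common point in it. By connectedness, it misses one of them. △

Let $S_l$ be the family of pieces that meet $P_l$.

**Proposition 4** *If op is $\overline{\mathrm{conv}}$ or $\mathrm{hull}_{\widetilde{\mathcal C}}$, then $\operatorname{cl}P_{l+1}=I(S_l)$ for every $l\ge1$.*

**Proof:** We first prove $I(S_l)\subset\operatorname{cl}P_{l+1}$ for all $l\ge0$, by induction. We know that $I(S_l)\subset\operatorname{cl}P_l$. This is trivial for $l=0$, and otherwise follows from $S_l\subset S_{l-1}$ and the induction hypothesis. Let $B,W\in S_l$ have opposite colours, and let $C$ be the one contained in $X_{l+1}$. By Lemma 3(a),
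$$\operatorname{cl}B\cap\operatorname{cl}W\subset\operatorname{cl}P_l\cap\operatorname{cl}C=\operatorname{cl}(P_l\cap C)\subset\operatorname{cl}P_{l+1}.$$
Taking the closed convex hull completes the induction.

Now let $l\ge1$ and $x\notin I(S_l)$. Choose an open halfspace $G$ containing $x$ and disjoint from $I(S_l)$. By Lemma 3(b), $P_l\cap G$ is monochromatic. If it is nonempty, it contains a point of $X_l$, by (4). In either case $G$ misses $P_l\cap X_{l+1}$, and therefore misses $\operatorname{cl}P_{l+1}$. △

For pseudo-polyhedra we must also control which faces are present. We do so by removing at once all the faces that can be peeled off in order of increasing dimension.

**Definition 3.2** A face of a polyhedron $Q$ is *mixed* if its relative interior contains both colours. It is *plain* if it contains no mixed face, itself included. Let $Q^\sharp$ be $Q$ minus the union of its plain faces.

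The set $Q^\sharp$ is a pseudo-polyhedron. If it is nonempty, it contains $\operatorname{ri}Q$ and has closure $Q$. It also contains $\operatorname{ri}E$ for every mixed face $E$, because a face that meets $\operatorname{ri}E$ contains $E$.

**Lemma 5** *Let $S\ne\emptyset$. Put $K=I(S)$ if op is $\overline{\mathrm{conv}}$, and $K=I(S)^\sharp$ if op is $\mathrm{hull}_{\widetilde{\mathcal C}}$. If every piece of $S$ meets $K$, then $\emptyset\ne K\subset P_l$ for all $l$.*

**Proof:** The set $K$ is nonempty and has closure $Q=I(S)$. Let $X$ be $V$ or its complement. For $B,W\in S$ of opposite colours, let $C$ be the one contained in $X$. Lemma 3(a) gives
$$\operatorname{cl}B\cap\operatorname{cl}W\subset Q\cap\operatorname{cl}C=\operatorname{cl}(K\cap C).$$
Hence $\overline{\mathrm{conv}}(K\cap X)=Q$.

When $K=Q^\sharp$, every face that is not plain contains the relative interior of a mixed face, and so meets $K\cap X$. Formula (3) then removes only plain faces. For both operators and both colours we obtain $K\subset\mathrm{op}(K\cap X)$. The claim follows by induction on $l$. △

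**Lemma 6** *Let op be $\mathrm{hull}_{\widetilde{\mathcal C}}$. If $j\ge1$ and $P_j$ lies in a polyhedron $Q$, then $P_{j+d+1}\subset Q^\sharp$.*

**Proof:** We show by induction on $t\ge0$ that a plain face $F$ of dimension $t$ misses $P_{j+t+1}$. Put $l=j+t$. The proper faces of $F$ are plain, so they miss $P_l$. Thus $F\cap P_l$ lies in $\operatorname{ri}F$ and is monochromatic.

If $F\cap P_l$ is nonempty, it contains a point of $X_l$. Otherwise (4) would put $P_l$ inside the pseudo-polyhedron $Q\setminus F$. Hence $P_l\cap X_{l+1}\subset Q\setminus F$, and so $P_{l+1}\subset Q\setminus F$. △

## 4 Main results

### 4.1 Characterization and termination

**Theorem 7** *Let $V$ have a cover $\mathcal S$ with $s$ pieces, of which $b$ are black.*

(a) *$V\in\widetilde{\mathcal D}$ if and only if every nonempty $S\subset\mathcal S$ has a piece disjoint from $I(S)^\sharp$. Algo($\mathrm{hull}_{\widetilde{\mathcal C}}$) always stops within $(d+2)s$ iterations.*

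(b) *$V\in\mathcal D$ if and only if every nonempty $S\subset\mathcal S$ has a piece disjoint from $I(S)$. Algo($\overline{\mathrm{conv}}$) always stops within $\min(s,2b)+1$ iterations.*

**Proof:** Both conditions are necessary by Lemmas 1 and 5.

(a) Define
$$T_0=\mathcal S,\qquad T_{i+1}=\{C\in T_i:\ C\cap I(T_i)^\sharp\ne\emptyset\},\tag{5}$$
and put $l_i=1+i(d+2)$. We claim that $S_{l_i}\subset T_i$. This is clear for $i=0$. If it holds for $i$, Proposition 4 gives $P_{l_i+1}\subset I(T_i)$. Lemma 6 then gives
$$P_{l_{i+1}}\subset I(T_i)^\sharp,\tag{6}$$
which proves the claim for $i+1$.

If the families $T_i$ reach $\emptyset$, then $T_s=\emptyset$. So $P_{l_s}=\emptyset$, and the algorithm accepts within $(d+2)s$ iterations. This happens in particular when the stated condition holds.

Otherwise take the first $i$ with $T_{i+1}=T_i\ne\emptyset$. Since $I(T_i)\ne\emptyset$, we have $|T_i|\ge2$, and so $i\le s-2$. By (6) and Lemma 5, $P_l=I(T_i)^\sharp\ne\emptyset$ for all $l\ge l_{i+1}$. The algorithm rejects by iteration $l_{i+1}+1\le(d+2)s$.

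(b) Here $P_{l+1}=I(S_l)$ for $l\ge1$. So if $S_l=S_{l-1}$ for some $l\ge2$, the algorithm stops by iteration $l+1$. If this happens for no $l\le s$, then $|S_s|\le1$ and $P_{s+1}=\emptyset$. This proves the bound $s+1$.

For even $l$, the set $P_l$ contains all white points of $P_{l-1}$, so every piece of $S_{l-1}\setminus S_l$ is black. Therefore either $S_l=S_{l-1}$ for some even $l\le2b$, or $S_{2b}$ has no black piece and $P_{2b+1}=\emptyset$. This proves the bound $2b+1$.

Finally, if $V\notin\mathcal D$, the sets $P_l$ become constant and nonempty. For large $l$, every piece of $S_l\ne\emptyset$ then meets $P_{l+1}=I(S_l)$, so the condition fails. △

Part (b) proves the conjecture of [10]. Any description of $V$ as a union of $b$ nonempty pseudo-polyhedra extends to a cover. The bound $2b+1$ therefore depends neither on the complement nor on the dimension.

### 4.2 When essential halfspaces suffice

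Call $V$ *regular* if $V=\operatorname{cl}\operatorname{int}V$. Every finite union of full-dimensional closed polyhedra is regular. The next proof views an expression as a decision list in the sense of Rivest [7].

**Theorem 8** *Let $V$ be a regular region that agrees, up to a null set, with an iterated difference of $k$ arbitrary convex sets. Then $V$ has an exact expression of length at most $k$ using only essential halfspaces and their complements. For every basis $\mathcal H$, Algo($\mathrm{hull}_{\widetilde{\mathcal H}}$) accepts $V$ within $k$ iterations.*

**Proof:** By regularity, an open set that has one colour almost everywhere has that colour everywhere.

*Step 1: passing to polyhedra.* Take nested convex sets $A_l$ satisfying (1) up to null sets. Define the nested polyhedra
$$Q_0=\mathbb R^d,\qquad Q_{l+1}=\overline{\mathrm{conv}}\operatorname{int}(Q_l\cap X_{l+1}).$$
The boundary of a convex set is null. So if $Q_l\subset\operatorname{cl}A_l$, the open set $\operatorname{int}(Q_l\cap X_{l+1})$ lies in $A_{l+1}$ up to a null set, and hence lies in $\operatorname{cl}A_{l+1}$. By induction, $Q_{k+1}=\emptyset$. The $Q_l$ also satisfy (1) up to null sets. After lowering $k$ if necessary, $Q_k$ is nonempty, and so has interior points.

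*Step 2: an irredundant list.* List the open halfspaces complementary to those defining $Q_1$, then those for $Q_2$, and so on up to $Q_k$. An entry coming from $Q_l$ has *level* $l$. Append $\mathbb R^d$ with level $k+1$. Label each entry of level $l$ with the colour of $X_{l-1}$.

For a list $G_1,\dots,G_m=\mathbb R^d$, put
$$D_t=G_t\setminus\bigcup_{i<t}\operatorname{cl}G_i.$$
These open convex sets have dense union. Call the list *valid* if every $D_t$ has the colour labelling $G_t$. Our list is valid and has $D_m\ne\emptyset$.

Delete entries other than the last for as long as validity can be kept, and renumber. Now every $D_t$ is nonempty. Indeed, the last set has only grown, and deleting an entry with $D_t=\emptyset$ would change none of the other sets.

*Step 3: the remaining hyperplanes are essential.* Fix $j<m$. Deleting $G_j$ would replace each $D_t$ with $t>j$ by an open convex set $D'_t$ satisfying
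$$D'_t\setminus\operatorname{cl}G_j=D_t,\qquad D'_t\cap G_j\subset D_j.$$
The deletion destroys validity. So for some $t>j$, the set $D'_t$ meets $G_j$ and the labels of $G_t$ and $G_j$ differ.

This $D'_t$ has points on both sides of the hyperplane $\partial G_j$. It therefore contains an open ball $U$ centred on $\partial G_j$, with one open half in $D_j$ and the other in $D_t$. As $V$ is closed, $V\cap U=H\cap U$. Here $H=\operatorname{cl}G_j$ if $G_j$ is labelled black, and $H=\mathbb R^d\setminus G_j$ otherwise.

Given any basis, choose $z\in U\cap\partial G_j$ on no basis hyperplane other than possibly $\partial G_j$. The point $z$ is black, and there are white points $z'$ arbitrarily close to it. Some member of the basis must contain exactly one of $z,z'$. For $z'$ close enough, its boundary is $\partial G_j$. Being closed, it contains $z$, so it equals $H$. Thus $H$ is essential.

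*Step 4: exactness.* Put $G_t^*=\operatorname{cl}G_t$ for black entries and $G_t^*=G_t$ for white entries. We claim that every point $x$ has the colour of the first $G_t^*$ containing it.

Suppose that this entry is black. Then $x\in\operatorname{cl}G_t$ and $x\notin G_i$ for $i<t$. Since $D_t\ne\emptyset$, Lemma 3(a) gives $x\in\operatorname{cl}D_t\subset V$.

Conversely, let $x\in V$. By regularity, $x\in\operatorname{cl}D_t$ for some black entry $t$. Then $x\in G_t^*$, and no earlier white entry contains $x$. This proves the claim.

For each $l\le k$, intersect the complements of the $G_t^*$ of level at most $l$. By the claim, these sets form an exact expression of $V$. By Step 3, they have the required form. Lemma 1 gives the last assertion. △

### 4.3 Complexity

The input is now a cover, with coloured pieces given by rational inequalities. This is the input of [5, Proposition 8]. The dimension is part of the input, and the family is assumed to be a cover. We use the fact that rational systems of strict and weak linear inequalities can be solved in polynomial time [8].

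**Theorem 9** *Given a cover with $s$ pieces, one can in polynomial time*

(a) *decide whether $V\in\widetilde{\mathcal D}$;*

(b) *decide whether $V\in\mathcal D$ and, if so, write down a shortest expression by closed polyhedra that uses at most $s-1$ distinct halfspaces.*

**Proof:** The closure of a piece is obtained by making its inequalities weak. Discard the empty intersections in Definition 3.1 and apply (2). This writes any $Q=I(S)$ as a projection $\pi(\widehat Q)$ of a polyhedron of polynomial size. The coefficients come directly from the input, so their size does not grow from one round to the next. The same applies to $\overline{\mathrm{conv}}(V)$.

(a) By the proof of Theorem 7, $V\in\widetilde{\mathcal D}$ exactly when (5) gives $T_s=\emptyset$. So it suffices to test whether a piece meets $Q^\sharp$, for $Q=I(S)$.

For a face $F$ of $Q$ and a piece $C$, let $F[C]$ be the smallest face of $Q$ containing $F\cap C$. A nonempty convex subset of $Q$ meets the relative interior of the smallest face containing it. Hence $F\cap C$, if nonempty, meets $\operatorname{ri}F[C]$.

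*Computing $F[C]$.* The preimage of a face of $Q$ is a face of $\widehat Q$. We store it as the set of inequalities of $\widehat Q$ that are tight on it. Put $Z=\widehat Q\cap\pi^{-1}(F\cap C)$. If $Z$ is empty, so is $F[C]$. Otherwise $Z$ meets the relative interior of the preimage of $F[C]$, because linear maps send relative interiors onto relative interiors. So an inequality is tight on that preimage exactly when it is tight on $Z$. This takes one feasibility test per inequality.

*Testing whether a face $F_0$ is plain.* For each black $B$ and white $W$ in the whole cover, start from $F=F_0$ and repeat
$$F\leftarrow(F[B])[W]$$
until nothing changes. Each change lowers the dimension, so $d+2$ rounds suffice. If the final $F$ is nonempty, then $F[B]=F=F[W]$, and $F$ is mixed. Conversely, let $E\subset F_0$ be a mixed face, and choose $B,W$ meeting $\operatorname{ri}E$. Every face in the run for this pair contains $E$. Thus $F_0$ is plain exactly when all the runs end at $\emptyset$.

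*Testing whether $C$ meets $Q^\sharp$.* If $Q[C]$ is plain, then $C$ misses $Q^\sharp$. If it is not plain, then $\operatorname{ri}Q[C]$ lies in $Q^\sharp$ and meets $C$. This proves (a).

(b) Compute $S_1$ from $P_1=\overline{\mathrm{conv}}(V)$, and then $S_{l+1}$ from $P_{l+1}=I(S_l)$. Each round takes at most $s$ feasibility tests. By Theorem 7(b) and Lemma 1, $s+2$ rounds decide membership and give the minimum length $k$.

Suppose $V\in\mathcal D$. For $1\le l\le k$ and $C\in S_{l-1}\setminus S_l$, we construct an open halfspace $G_C\supset C$ disjoint from $P_l$. Write
$$P_l=\{x:\exists y,\ Mx+Ny\le q\},\qquad C=\{x: Rx\le r,\ R'x<r'\}.$$
These sets are disjoint. Motzkin's transposition theorem [8] gives $u,v,w\ge0$ with
$$u^\top M+v^\top R+w^\top R'=0,\qquad u^\top N=0,\qquad \delta:=u^\top q+v^\top r+w^\top r'\le0,$$
where $\delta<0$ or $w\ne0$. With the normalization $\sum_iw_i-\delta=1$, such multipliers are found by linear programming. Put $G_C=\{x:u^\top Mx>u^\top q\}$. This set misses $P_l$. For $x\in C$,
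$$u^\top Mx\ \ge\ -v^\top r-w^\top r'\ \ge\ u^\top q,$$
and at least one inequality is strict, so $C\subset G_C$. Since $C$ and $P_l$ are nonempty, $G_C$ is indeed a halfspace.

For $0\le l\le k$, define the polyhedra
$$A_l=\mathbb R^d\setminus\bigcup_{C\notin S_l}G_C.$$
They are nested, $A_l$ contains $P_l$, and $A_l$ is covered by $S_l$. To prove $A_{l-1}\setminus A_l\subset X_{l-1}$, take $C\in S_{l-1}\setminus S_l$.

If $l=1$, then $G_C$ misses $P_1\supset V$, so it is white. If $l\ge2$, the convex set $A_{l-1}\cap G_C$ is covered by $S_{l-1}$ and misses $P_l=I(S_{l-1})$. By Lemma 3(b) it is monochromatic. It contains the nonempty set $P_{l-1}\cap C\subset P_{l-1}\setminus P_l\subset X_{l-1}$, so it lies in $X_{l-1}$.

Lastly, all pieces of $S_k$ meet $P_k\subset X_k$, so $A_k\subset X_k$. The $A_l$ form an expression of length $k$ with at most $s-|S_k|\le s-1$ halfspaces. △

**Corollary 10**

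(a) *From a cover of $V\in\mathcal D$ with $s$ pieces, a two-layered perceptron that computes $V$ exactly with at most $s-1$ hidden units can be built in polynomial time.*

(b) *For fixed $d$, both $\mathcal D$ and $\widetilde{\mathcal D}$ can be recognized in polynomial time from any Boolean formula over rational halfspaces.*

**Proof:** (a) Order the halfspaces $G_C$ by the step at which $C$ is lost. Call them $G_1,\dots,G_m$, and append $G_{m+1}=\mathbb R^d$. The colour of a point is determined by the first $G_j$ containing it. Let $\varepsilon_j$ be $1$ or $-1$ according as that colour is black or white. The usual geometric weights give $x\in V$ exactly when $\sum_j\varepsilon_j2^{-j}\mathbf 1_{G_j}(x)>0$. The last term is a constant.

(b) The arrangement of the $n$ bounding hyperplanes has $O(n^d)$ cells of all dimensions, and these form a cover. They can be listed by inserting one hyperplane at a time and testing feasibility. △

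These counts are sharp, up to one iteration in Theorem 7(b). Colour the $s$ intervals $(-\infty,1),[1,2),\dots,[s-1,\infty)$ alternately, starting with black. The closed hulls are $P_l=[l-1,s-1]$ for $2\le l\le s$, so there are $s=\min(s,2b)$ iterations. Each of the $s-1$ breakpoints needs its own halfspace and its own hidden unit.

Our last result shows that two natural extensions of Theorem 9 are impossible unless P = NP. The first reduction uses alternating chains of Boolean functions, a notion that goes back to Markov [4].

**Proposition 11** *Given a cover, with $d$ part of the input, it is coNP-hard to decide*

(a) *whether a region $V\in\widetilde{\mathcal D}$ has an expression by at most $k$ pseudo-polyhedra, where $k$ is part of the input;*

(b) *whether $V$ is an iterated difference of finitely many arbitrary convex sets.*

**Proof:** Take a 3-CNF formula with $n$ variables and $m\ge2$ clauses. In both reductions, the answer will be yes exactly when the formula is unsatisfiable.

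(a) Put $r=m+n$. Let $\Omega$ consist of the $2n$ literals and new symbols $z_1,\dots,z_{2r-1}$. The *phase* of $Y\subset\Omega$ is the least $t$ with $z_t\notin Y$, or $2r$ if there is none. Define $r$ tests:

- for $j\le m$, test $j$ asks that $Y$ contain a literal of clause $j$;
- test $m+i$ asks that $Y$ not contain both literals of variable $i$.

Call $Y$ black if, for some $j$, it has phase $2j-1$ and passes test $j$. For $x\in[-1,1]^\Omega$ put $\sigma(x)=\{\omega:|x_\omega|<1\}$. Let $V$ be the set of points of the cube for which $\sigma(x)$ is black.

A cover of polynomial size is easy to write. Open halfspaces cover the exterior of the cube. Inside it, fix the phase $t$ and, if $t<2r$, the value $\pm1$ of coordinate $z_t$. For each of the at most three coordinates read by the relevant test, also fix whether it is $-1$, is $1$, or lies in $(-1,1)$.

Call $Y_1\subset\dots\subset Y_l$ an *alternating chain* if $Y_i$ is black exactly for odd $i$. For a nonempty family $\mathcal F$ of subsets of $\Omega$, the closure of $\sigma^{-1}(\mathcal F)$ contains every vertex of the cube. By (3), its hull under $\widetilde{\mathcal C}$ consists of the points $x$ of the cube for which $\sigma(x)$ contains a member of $\mathcal F$. By induction, for $l\ge1$, $P_l$ consists of the points for which $\sigma(x)$ contains the last member of an alternating chain of length $l$. By Lemma 1, $V\in\widetilde{\mathcal D}$, and its minimum length is the maximum length of an alternating chain.

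Phases do not decrease along a chain, and each test is monotone or antimonotone. So an alternating chain has at most one black member in each phase, and has length at most $2r$.

If the length is $2r$, then $Y_{2j-1}$ passes test $j$ for every $j$. The literals in $Y_{2m-1}$ then meet every clause and include no complementary pair, so the formula is satisfiable. Conversely, if $L$ is the set of true literals of a satisfying assignment, the sets $Y_t=L\cup\{z_1,\dots,z_{t-1}\}$ form an alternating chain of length $2r$. Take $k=2r-1$.

(b) A vector $x\ge0$ in $\mathbb R^n$ defines the assignment $\alpha(x)$ in which variable $i$ is true when $x_i>0$. In $\mathbb R^m$, let $O$ be the open negative orthant and let $L_j=\{te_j:t>0\}$. Put
$$V=\{(x,y):\ x\ge0,\text{ and } y\in O\text{ or }y\in L_j\text{ for a clause }j\text{ satisfied by }\alpha(x)\}.$$
A cover of polynomial size consists of the halfspaces $x_i<0$ and the following sets within $x\ge0$:

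- $y\in O$;
- $y\in L_j$, with the truth values of the variables of clause $j$ fixed;
- $y_i>0$ and $\pm y_j>0$, for $i\ne j$;
- $y\le0$ and $y_i=0$.

Suppose $\alpha(x)$ satisfies the formula. In the flat $\{x\}\times\mathbb R^m$, the positive multiples of $e_1,\dots,e_m,-\sum_je_j$ are black and their negatives are white. Each colour has the whole flat as its convex hull. By (1), every term of a convex expression would contain the flat, including $A_{k+1}=\emptyset$. So no such expression exists.

Suppose the formula is unsatisfiable. For each assignment $\alpha$, choose a violated clause $j$. Let $\Gamma_\alpha\subset\{y_j=0\}$ be the cone of nonnegative vectors supported on the satisfied clauses. Define
$$\psi_\alpha(y)=\begin{cases}3&\text{if }y\in O,\\2&\text{if }y_j<0\text{ and }y\notin O,\\ \min(2,|\operatorname{supp}y|)&\text{if }y\in\Gamma_\alpha,\\0&\text{otherwise.}\end{cases}$$
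The superlevel sets of $\psi_\alpha$ are convex. At level 3 the set is $O$. At levels 1 and 2 it is an open halfspace together with a convex subset of its boundary.

Put $\varphi(x,y)=4|\operatorname{supp}x|+\psi_{\alpha(x)}(y)$ for $x\ge0$, and $\varphi=0$ elsewhere. Then $V$ is the set where $\varphi$ is odd.

Consider two points of $\{\varphi\ge l\}$, with $l\ge1$. If their $x$-supports agree, the segment between them stays in this set, because the superlevel sets of $\psi_\alpha$ are convex. If they differ, each interior point of the segment has a strictly larger $x$-support than one endpoint, and hence a larger value of $\varphi$ than that endpoint. So the sets $\{\varphi\ge l\}$, for $1\le l\le4n+3$, are convex and form an expression of $V$. △

The algorithm of Theorem 9(a) decides membership without producing an expression. We leave open whether every region of $\widetilde{\mathcal D}$ has an explicit expression of size polynomial in that of a cover.
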